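\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}

\title{A Short Proof of Correctness for a Straggler-Resilient\\ Distributed Iterative Linear Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

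\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Haddadpour, Yang, Chaudhari, Cadambe and Grover on their one-round linear solver, \emph{PolyLin}. For an even number $n$ of iterations, with the matrices split into $m$ equal blocks and in exact arithmetic, any $2m^{n/2}-1$ workers determine the $n$-th iterate. The original error bound follows when the iteration matrix is diagonalizable with spectral radius in $(0,1)$. The algorithm and its costs are unchanged. Our proof factors the code out of the data: up to a power of its evaluation point, each worker evaluates the uncoded formula for the iterate, with evaluations of one fixed Laurent polynomial in place of identity matrices.
\end{abstract}

\section{Introduction}

Many linear inverse problems are solved by repeating an update $\bx_{\rm new}=\bA\bx_{\rm old}+\bQ\by$. When the matrices are spread over $P$ workers, the direct implementation pays for one round of communication per update, and every round lasts as long as its slowest worker. The PolyLin algorithm of Haddadpour et al.~\cite{polylin} addresses both difficulties, at the price of more storage and computation. Its workers hold coded pieces of $\bA$ and $\bQ$, and the master obtains the result of $n$ updates from a single round in which it waits for only $K\le P$ replies. The goal of this paper is to explain why PolyLin is correct with as little bookkeeping as possible.

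\subsection*{Summary of Contributions}

We reprove \cite[Theorem 1]{polylin} for the same algorithm and with the same parameters: $n$ is even, the number of blocks $m$ divides the dimension $N$, $K=2m^{n/2}-1$, and the evaluation points are arbitrary distinct numbers. As in \cite{polylin}, arithmetic is exact, and the error bound assumes that $\bA$ is diagonalizable with spectral radius in $(0,1)$.

The original proof tracks the powers of $\bA$ in the $n$-th iterate separately. It imports a result on coded products of many matrices, in an even and an odd version (Lemma 3 there). It then pairs consecutive powers (Corollary 2), aligns the pairs (Lemma 4), adds them with separate expressions for the first four terms (Lemma 2), and checks that the workers evaluate the resulting polynomial.

We replace these steps by one formula. All the encoders are built from two matrices $\bU(t)$ and $\bV(t)$ that do not depend on the data, and
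\[
\bU(t)\bV(t)=t^{m-1}\bG(t),\qquad\text{where the constant term of $\bG(t)$ is $\bI$.}
\]
Substituting this into the worker's loop gives the uncoded formula for the iterate with some $\bG$'s inserted, times a single power of the evaluation point; see \eqref{eq:closed}. A remark on base-$m$ digits shows that the $\bG$'s can be erased without changing the constant term. No coded multiplication theorem is quoted, and there are no parity cases or exceptional terms. In Section~\ref{sec:ext}, we also treat odd $n\ge3$, which \cite{polylin} omits, by adding one step to the algorithm and waiting for $(m+1)m^{(n-1)/2}-1$ workers.

\subsection*{Related Works}

We review the earlier work in three groups.

\textbf{1) Coded iterative solvers:} The algorithm and the theorem are due to \cite{polylin}. A related conference paper is \cite{cross}. We have not had access to its text, so our comparison is with the proof in \cite{polylin}.

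\textbf{2) Coded matrix products:} The encoders of PolyLin are the MatDot encoders of Dutta et al.~\cite{matdot}. Evaluating successive pairs of factors at $\xi,\xi^m,\xi^{m^2},\dots$ is their $n$-matrix code, which also draws on Polynomial codes \cite{polycodes}. This is the closest earlier work to our Lemma~\ref{lem:digits}, which is a special case of the correctness of that code in a different normalization. We prove it directly. Further codes for matrix chains appear in \cite{fan,gomez}.

\textbf{3) Constant terms:} Mital, Ling and G\"und\"uz \cite{mital} encode with negative powers so that a product of two matrices appears as a constant term. The digit argument that we use is the classical one for finding the constant term of a Riesz product \cite[Chapter V]{zygmund}. We claim neither idea as new. Our contribution is the closed form \eqref{eq:closed}, through which one use of these ideas covers the whole algorithm.

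\section{Background}

\textbf{The iteration:} Let $\bA,\bQ\in\mathbb{R}^{N\times N}$ and $\bx^{(0)},\by\in\mathbb{R}^N$, and put $\bx^{(k+1)}=\bA\bx^{(k)}+\bQ\by$. For $n=2h$, unrolling the recursion gives
\begin{equation}\label{eq:uncoded}
\bx^{(n)}=\bA^{n}\bx^{(0)}+(\bA+\bI)\sum_{k=1}^{h}\bA^{2k-2}\bQ\by .
\end{equation}

\textbf{Bound on error:} The following standard estimate is Lemma 1 of \cite{polylin}. Its two-line proof is in Appendix~\ref{app:error}.

\begin{lemma}[\textbf{Bound on error}]\label{lem:error}
Suppose that $\bA$ has a basis of unit eigenvectors $\bu_1,\dots,\bu_N\in\mathbb{C}^N$ with eigenvalues $\sigma_1,\dots,\sigma_N$, where $0<|\sigma_1|=\max_i|\sigma_i|<1$. Let $\bx^*$ solve $\bx^*=\bA\bx^*+\bQ\by$, and write $\bx^{(0)}-\bx^*=\sum_i\alpha_i\bu_i$. If $\epsilon>0$ and
\begin{equation}\label{eq:n}
n\ \ge\ \log_{1/|\sigma_1|}\frac{N\max_i|\alpha_i|}{\epsilon},
\end{equation}
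then $\|\bx^{(n)}-\bx^*\|\le\epsilon$.
\end{lemma}

\textbf{Notation:} The norm is Euclidean. The positive integer $m$ divides $N$, and $\bI_0,\dots,\bI_{m-1}$ are the consecutive blocks of $N/m$ rows of the identity matrix $\bI$, so that $\sum_j\bI_j^T\bI_j=\bI$. The letters $t$ and $\xi$ are indeterminates. A Laurent polynomial may contain negative powers, and its constant term is its coefficient at exponent $0$.

\section{Setup and PolyLin Algorithm}

\textbf{Setup:} There are one master and $P$ workers, and worker $l$ is assigned a number $\xi_l$. The numbers $\xi_1,\dots,\xi_P$ are distinct. A worker may be late or may never reply, but the replies that arrive are correct. Until Section~\ref{sec:ext},
\[
n=2h\ge2,\qquad M=m^{h},\qquad K=2M-1\le P .
\]

\textbf{Encoders:} Define the $N\times\frac Nm$ and $\frac Nm\times N$ matrix polynomials
\[
\bU(t)=\sum_{j=0}^{m-1}t^{j}\,\bI_j^T,\qquad \bV(t)=\sum_{j=0}^{m-1}t^{m-1-j}\,\bI_j .
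\]
Since $\bA\bI_j^T$ and $\bI_j\bA$ are the $j$-th column block and row block of $\bA$, the four encoding polynomials of \cite{polylin} are\footnote{In \cite{polylin}, $p_{\bI}$ is printed as the transpose of $\bU$. It is applied there to vectors of length $N/m$, so it must be read as $\bU$.}
\[
p_{\bA_1}=\bA\bU,\qquad p_{\bA_2}=\bV\bA,\qquad p_{\bQ_2}=\bV\bQ,\qquad p_{\bI}=\bU .
\]
Write $\bU_k=\bU(\xi^{m^{k-1}})$ and $\bV_k=\bV(\xi^{m^{k-1}})$.

\textbf{PolyLin:} Algorithm~\ref{alg} is \cite[Algorithm 2]{polylin}, with two iterations listed in each pass of the loop. Our $\br_k,\bs_k,\bz_k,\bw_k$ are the vectors $\br^{(2k)},\bs^{(2k)},\bw^{(2k-1)},\bw^{(2k)}$ of that paper. Each matrix product in parentheses is formed offline and stored. The costs are derived in Appendix~\ref{app:cost}.

\begin{algorithm}[h]
\caption{PolyLin$(\bA,\bQ,P,K,\bx^{(0)},\by,n)$}\label{alg}
\begin{algorithmic}[1]
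\State \textbf{Offline:} Worker $l$ stores $(\bV_1\bQ)$ and, for $1\le k\le h$, $(\bA\bU_k)$ and $(\bV_k\bA)$, all at $\xi=\xi_l$.
\State \textbf{Online:} Given $\bx^{(0)}$ and $\by$, worker $l$ runs lines 3--9 with $\xi=\xi_l$.
\State $\br_0=\bx^{(0)}$,\quad $\bs_0=\mathbf{0}$,\quad $\bz_1=(\bV_1\bQ)\by$
\For{$k=1,\dots,h$}
\State $\br_k=(\bA\bU_k)(\bV_k\bA)\br_{k-1}$
\State $\bw_k=(\bA\bU_k)\bz_k$
\State $\bs_k=\bs_{k-1}+\xi^{M-m^k}\,[\bw_k+\bU_k\bz_k]$
\State \textbf{if} $k<h$ \textbf{then} $\bz_{k+1}=(\bV_{k+1}\bA)\bw_k$
\EndFor
\State Send $\eta(\xi)=\br_h+\bs_h$ to the master.
\State \textbf{Post-processing:} The master interpolates a polynomial of degree less than $K$ through the first $K$ replies, and outputs its coefficient of $\xi^{M-1}$.
\end{algorithmic}
\end{algorithm}

Run with $\xi$ as an indeterminate, lines 3--9 define a vector polynomial $\eta(\xi)$, and worker $l$ returns $\eta(\xi_l)$. The negative powers below occur only in the analysis of this polynomial, so $\xi_l=0$ is allowed.

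\section{A short analysis of the solver}

Section~\ref{sec:G} studies the product $\bU\bV$. Section~\ref{sec:main} substitutes it into Algorithm~\ref{alg}.

\subsection{Properties of one matrix polynomial}\label{sec:G}

Multiplying out the two encoders gives
\begin{equation}\label{eq:G}
\bU(t)\bV(t)=t^{m-1}\bG(t),\qquad \bG(t)=\bI+\sum_{i\ne j}t^{\,i-j}\,\bI_i^T\bI_j .
\end{equation}
Thus $\bG$ has constant term $\bI$, and its exponents are at most $m-1$ in absolute value. For $k\ge1$, put
\[
\bT_k=\bG(\xi^{m^{k-1}})\,\bA^2\,\bG(\xi^{m^{k-2}})\,\bA^2\cdots\bA^2\,\bG(\xi),
\]
a product with $k$ factors $\bG$ and $k-1$ factors $\bA^2$.

\begin{lemma}\label{lem:digits}
The exponents of $\bT_k$ are at most $m^k-1$ in absolute value, and its constant term is $\bA^{2k-2}$.
\end{lemma}

\begin{proof}
Expand the product. Choosing a power of $t$ from each factor $\bG$ gives the exponent $d_1+d_2m+\dots+d_km^{k-1}$, where every $|d_i|\le m-1$. The first $j$ summands total at most $m^j-1$ in absolute value. With $j=k$, this is the first claim. It also shows that the last nonzero summand cannot be cancelled by those before it. So the exponent vanishes only when every $d_i=0$, that is, when $\bI$ is chosen from every $\bG$.
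\end{proof}

\subsection{PolyLin: exact recovery and error bound}\label{sec:main}

\begin{theorem}[{\cite[Theorem 1]{polylin}}]\label{thm:main}
Let $n\ge2$ be even, let $m$ divide $N$, and let $K=2m^{n/2}-1\le P$. For all $\bA,\bQ,\bx^{(0)},\by$ and all distinct $\xi_1,\dots,\xi_P$, PolyLin outputs exactly $\bx^{(n)}$, whichever $K$ workers reply first. In particular, if $\bA$ is as in Lemma~\ref{lem:error} and
$n\ge\log_{1/|\sigma_1|}\frac{N\max_i|\alpha_i|}{\epsilon}$,
then the output is within $\epsilon$ of the solution $\bx^*$.
\end{theorem}

\begin{proof}
By \eqref{eq:G}, $\bU_k\bV_k=\xi^{m^k-m^{k-1}}\bG(\xi^{m^{k-1}})$. These powers of $\xi$ telescope:
\[
\bU_k\bV_k\,\bA^2\,\bU_{k-1}\bV_{k-1}\,\bA^2\cdots\bA^2\,\bU_1\bV_1=\xi^{m^k-1}\,\bT_k .
\]
The worker's updates are $\br_k=\bA\bU_k\bV_k\bA\br_{k-1}$ and $\bz_{k+1}=\bV_{k+1}\bA^2\bU_k\bz_k$, starting from $\bx^{(0)}$ and $\bV_1\bQ\by$. Hence
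\[
\br_h=\xi^{M-1}\bA\bT_h\bA\bx^{(0)},\qquad \bU_k\bz_k=\xi^{m^k-1}\bT_k\bQ\by .
\]
Line 7 adds $\xi^{M-m^k}(\bA+\bI)\bU_k\bz_k$ to the running sum, so
\begin{equation}\label{eq:closed}
\eta(\xi)=\xi^{M-1}\Big[\bA\bT_h\bA\bx^{(0)}+(\bA+\bI)\sum_{k=1}^{h}\bT_k\bQ\by\Big].
\end{equation}
By Lemma~\ref{lem:digits}, the bracket has exponents at most $M-1$ in absolute value, and its constant term is the right side of \eqref{eq:uncoded}. Therefore
\begin{equation}\label{eq:key}
\deg\eta\le 2M-2=K-1,\qquad\text{and the coefficient of $\xi^{M-1}$ in $\eta$ is $\bx^{(n)}$.}
\end{equation}
A polynomial of degree less than $K$ is determined by its values at any $K$ distinct points. So the master interpolates $\eta$ itself and outputs $\bx^{(n)}$. Lemma~\ref{lem:error} gives the error bound.
\end{proof}

\section{Several Rounds and Odd Numbers of Iterations}\label{sec:ext}

\textbf{Several rounds:} The variant MRPolyLin of \cite{polylin} calls PolyLin $\ell$ times, for $n/\ell$ iterations each, and starts each call at the previous output. Suppose that $n/\ell$ is an even integer and that each round waits for $2m^{n/(2\ell)}-1$ workers. Every call is exact by Theorem~\ref{thm:main}, so the final output is $\bx^{(n)}$ and Lemma~\ref{lem:error} applies to it.

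\textbf{Odd $n$:} Let $n=2h+1\ge3$ and $M=m^h$. Each worker computes $\eta$ for $2h$ iterations as before. It stores two more matrices and returns, at $\xi=\xi_l$, the vector of length $N/m$
\begin{equation}\label{eq:odd}
\theta(\xi)=\big(\bV(\xi^M)\bA\big)\,\eta(\xi)+\xi^{M-1}\big(\bV(\xi^M)\bQ\big)\,\by .
\end{equation}
This last step is a Polynomial code \cite{polycodes}, used as in \cite{matdot} for a product of an odd number of matrices.

\begin{corollary}\label{cor:odd}
Let $n\ge3$ be odd and let $m$ divide $N$. The values of $\theta$ at any $(m+1)m^{(n-1)/2}-1$ distinct points determine $\bx^{(n)}$ by interpolation.
\end{corollary}

The proof is in Appendix~\ref{app:odd}.

\begin{thebibliography}{9}

\bibitem{matdot}
S.~Dutta, M.~Fahim, F.~Haddadpour, H.~Jeong, V.~Cadambe, and P.~Grover.
On the optimal recovery threshold of coded matrix multiplication.
\emph{IEEE Transactions on Information Theory}, 66(1):278--301, 2020. arXiv:1801.10292.

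\bibitem{fan}
X.~Fan, A.~Saldivia, P.~Soto, and J.~Li.
Coded matrix chain multiplication.
In \emph{IEEE/ACM International Symposium on Quality of Service}, 2021.

\bibitem{gomez}
J.~G\'omez-Vilardeb\`o.
Multivariate polynomial codes for efficient matrix chain multiplication in distributed systems.
arXiv:2601.08708, 2026.

\bibitem{cross}
F.~Haddadpour, Y.~Yang, V.~Cadambe, and P.~Grover.
Cross-iteration coded computing.
In \emph{Allerton Conference on Communication, Control, and Computing}, 2018.

\bibitem{polylin}
F.~Haddadpour, Y.~Yang, M.~Chaudhari, V.~R. Cadambe, and P.~Grover.
Straggler-resilient and communication-efficient distributed iterative linear solver.
arXiv:1806.06140, 2018.

\bibitem{mital}
N.~Mital, C.~Ling, and D.~G\"und\"uz.
Secure distributed matrix computation with discrete Fourier transform.
arXiv:2007.03972, 2020.

\bibitem{gathen}
J.~von zur Gathen and J.~Gerhard.
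\emph{Modern Computer Algebra}.
Cambridge University Press, third edition, 2013.

\bibitem{polycodes}
Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr.
Polynomial codes: an optimal design for high-dimensional coded matrix multiplication.
In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{zygmund}
A.~Zygmund.
\emph{Trigonometric Series}, volume~I.
Cambridge University Press, second edition, 1959.

\end{thebibliography}

\begin{appendices}

\section{Proof of Lemma \ref{lem:error}}\label{app:error}

Subtracting the equation for $\bx^*$ from the iteration gives $\bx^{(n)}-\bx^*=\bA^n(\bx^{(0)}-\bx^*)=\sum_i\alpha_i\sigma_i^n\bu_i$. The norm of this vector is at most $N|\sigma_1|^n\max_i|\alpha_i|$, which is at most $\epsilon$ by \eqref{eq:n}. \qed

\section{Proof of Corollary \ref{cor:odd}}\label{app:odd}

Put $f(\xi)=\bA\eta(\xi)+\xi^{M-1}\bQ\by$. By \eqref{eq:key} for $2h$ iterations, $f$ has degree at most $2M-2$, and its coefficient of $\xi^{M-1}$ is $\bA\bx^{(2h)}+\bQ\by=\bx^{(n)}$. By \eqref{eq:odd},
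\[
\theta(\xi)=\sum_{j=0}^{m-1}\xi^{(m-1-j)M}\,\bI_jf(\xi).
\]
This has degree at most $(m+1)M-2$, so $(m+1)M-1$ values determine it. The only integer in $[0,2M-2]$ that is congruent to $-1$ modulo $M$ is $M-1$. Hence the coefficient of $\xi^{(m-j)M-1}$ in $\theta$ comes from the $j$-th summand alone and equals $\bI_j\bx^{(n)}$. These $m$ blocks make up $\bx^{(n)}$. \qed

\section{Complexity analysis of Algorithm \ref{alg}}\label{app:cost}

These are the costs stated in \cite{polylin}, with $m=\big(\frac{K+1}{2}\big)^{2/n}$. They are not used in the proof of Theorem~\ref{thm:main}.

\emph{Communication:} There is one round. Each worker receives $\by$, along with $\bx^{(0)}$ unless it was fixed beforehand, and returns one vector of length $N$.

\emph{Storage:} A worker holds $n+1$ matrices with $N^2/m$ entries each, and the $n$ scalars $\xi_l^{m^{k-1}}$ and $\xi_l^{M-m^k}$ for $1\le k\le h$.

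\emph{Computation:} Line 3 applies one stored matrix to a vector, and each pass of the loop does so at most four times. Applying $\bU_k$ takes $O(N)$ operations, since it stacks $m$ scaled copies of its input. The total is $O(nN^2/m)$ per worker.

\emph{Pre-processing:} Each stored matrix is a linear combination of $m$ blocks with $N^2/m$ entries, so the master spends $O(nPN^2)$ operations.

\emph{Post-processing:} The master solves $N$ scalar interpolation problems on $K$ points. Each takes $O(K\log^2K\log\log K)$ operations by fast interpolation \cite[Chapter 10]{gathen}.

\end{appendices}

\end{document}
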